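\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Event Counts at the Pinned Nodes Decide Synchronization of Bounded Solutions in Lorenz, Chen and L\"u Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies what the pinned nodes of a network reveal about the nodes that are not measured. The nodes are Lorenz-type systems with parameters outside six hyperplanes, which includes the Lorenz, Chen and L\"u systems. The inner coupling is positive and diagonal, and the graph is any connected undirected weighted graph. It is proved that if a solution is bounded on the real line and one of its nodes moves as an isolated node, then the solution is synchronous or constant. The proof follows the singularities of the solution in complex time. Under a condition on the reference trajectory, it follows that a bounded solution controlled by event-triggered pinning impulses synchronizes if and only if, at each pinned node, the event count multiplied by the current error threshold tends to zero. One pinned node is enough. An adaptive coupling law driven only by event times is then shown to stop after finitely many updates, to keep the inter-event times bounded away from zero, and to synchronize every bounded solution. For Lorenz nodes, all controlled solutions are bounded.
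\end{abstract}

\section{Introduction}\label{Sec1}

A complex dynamical network is synchronized when all its nodes follow one reference trajectory. Large networks cannot be measured or actuated everywhere. Pinning control therefore acts on a few nodes and relies on the coupling to bring along the others \cite{CLL,YCL}. The action can also be restricted in time, by using impulses in place of continuous feedback \cite{LKC,ZWX}.

Zhang \cite{Z} introduced an event-triggered scheme in which a pinned node receives an impulse whenever its own error reaches an exponentially decaying threshold. The pinned nodes then converge by construction. The remaining nodes converge if the coupling strength exceeds a bound that depends on the node dynamics and on the spectrum of the graph. Astri, Saleem and Zhang \cite{ASZ} extended this to stabilization with actuation delays, and derived a positive minimum inter-event time from a similar spectral condition. These conditions are only sufficient, and they require knowledge of the graph. Adaptive coupling removes that requirement, but the laws in \cite{CLL,YCL,Z} use the errors of all unpinned nodes, which is the information that pinning is meant to do without. This raises the question of whether the pinned nodes can find out by themselves if the rest of the network is synchronizing.

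For linear nodes they cannot. Errors of opposite sign on two symmetric branches cancel before they reach the pinned node. The same cancellation occurs in the linearization of a nonlinear network, so a positive answer has to come from the nonlinearity. The effect of symmetry and topology on observation from one node is studied in \cite{WBSS,BS}. Joly \cite{J} proved observation theorems for generic network vector fields, and Joly and Percie du Sert \cite{JP} proved that synchrony patterns are generically balanced. Such results allow the equations to be perturbed. They do not cover a specified system with linear diffusive coupling, such as the Chen network of \cite{Z}.

We answer the question for Lorenz-type nodes with positive diagonal inner coupling, under an explicit parameter condition satisfied by the Lorenz, Chen and L\"u systems. Theorem~\ref{th:rigid} shows that the coupling input of a node cannot vanish identically along a solution bounded on $\R$, unless that solution is synchronous or constant. It holds for every connected undirected graph, all weights and every coupling strength. We know of no earlier result of this kind for a specified chaotic system. Under a condition on the reference, Theorem~\ref{th:count} turns it into a necessary and sufficient criterion for synchronization of bounded solutions, stated in terms of event counts. In particular, a positive minimum inter-event time, usually viewed as an implementation requirement, implies synchronization. In the same setting, Theorem~\ref{th:adapt} gives an adaptive law that measures no unpinned node.

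The proof builds on the known analytic structure of a single Lorenz system. Its logarithmic expansions at complex singularities are due to Tabor and Weiss \cite{TW}, and their convergence is treated in \cite{VS}. Levine and Tabor \cite{LT} found that the leading logarithms sum to elliptic functions. Fefferman \cite{F} used complex singularities to recover a feedforward neural network from its output. The new work here is to control how singularities pass through a coupling graph, and to show that they cannot cancel.

Section~\ref{Sec2} describes the network and the controller. Section~\ref{Sec3} contains the results and their proofs. An example is given in Section~\ref{Sec4}, and Section~\ref{Sec5} concludes.

\emph{Notation.} The Euclidean norm is $\|\cdot\|$, the maximum norm is $|\cdot|$, and $\ii=\sqrt{-1}$. We write $m\sim j$ when nodes $m$ and $j$ are adjacent. The coefficient of $L^n$ in a polynomial $\pi(L)$ is $[L^n]\pi$, taken to be zero if $n$ is not an integer. The letter $C$ denotes positive constants that may change from line to line.

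\section{Problem Formulation}\label{Sec2}

Consider the network
\begin{equation}\label{network}
\dot x_j=f(x_j)+c\sum_{m=1}^N a_{jm}\Gamma x_m,\qquad j=1,\dots,N,
\end{equation}
where $x_j=(p_j,q_j,w_j)\in\R^3$, $c>0$, and $\Gamma=\diag(\gamma_1,\gamma_2,\gamma_3)$ has positive diagonal entries. The matrix $A=(a_{jm})$ is symmetric, has nonnegative off-diagonal entries and zero row sums, and its graph is connected. A solution is \emph{synchronous} if $x_1=\dots=x_N$. An isolated node obeys
\begin{equation}\label{node}
\dot z=f(z),\qquad f(p,q,w)=\bigl(a(q-p),\; rp+\kappa q-pw,\; pq-bw\bigr),
\end{equation}
with real parameters $a,b,r,\kappa$.

\begin{assumption}\label{A1}
We have $a,b>0$, and the following numbers are nonzero:
\begin{align*}
g_1&=2a-b, & g_2&=3a+b+\kappa, & g_3&=a-b-\kappa,\\
g_4&=6a-b+2\kappa, & g_5&=b+\kappa, & g_6&=3a-b+\kappa.
\end{align*}
\end{assumption}

Fix a solution $z(t)$, $t\ge0$, of \eqref{node} as the reference, and put $e_j=x_j-z$ and $e=(e_1,\dots,e_N)$. A solution \emph{synchronizes} if $e(t)\to0$ as $t\to\infty$.

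\begin{assumption}\label{A2}
The reference is bounded, and at least one of the following holds:
\begin{itemize}
\item[(i)] no equilibrium of \eqref{node} is a limit point of $z(t)$;
\item[(ii)] $z(t)$ does not converge to a nonzero equilibrium, and $b\le2a$, $\gamma_1=\gamma_3$, $a\gamma_2\ge\kappa\gamma_1$.
\end{itemize}
\end{assumption}

We use the controller of \cite{Z}. Nodes $1,\dots,l$ are pinned, where $1\le l<N$. Pinned node $i$ has a gain $d_i\in(0,1)$ and a threshold
\[
\rho_i(t)=\sqrt{\alpha_i}\exp(-\beta_it/2),\qquad \alpha_i>\|e_i(0)\|^2,\quad\beta_i>0.
\]
An \emph{event} of node $i$ occurs when $\|e_i\|$ reaches $\rho_i$, and then
\begin{equation}\label{jump}
e_i(t^+)=(1-d_i)e_i(t).
\end{equation}
Between events the network follows \eqref{network}. Thus $\|e_i\|\le\rho_i$ for $i\le l$. Let $\cN_i(t)$ be the number of events of node $i$ in $[0,t]$. Let $\bar A$ be the principal submatrix of $A$ on the unpinned nodes, which is negative definite, and put $\bar\lambda=|\lambda_{\max}(\bar A)|$.

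The quadratic part of $f(\xi)$ is orthogonal to $\xi$. For a bounded reference there is therefore $\gamma_0>0$ with
\begin{equation}\label{onesided}
\xi^\top\bigl(f(z+\xi)-f(z)\bigr)=\xi^\top Df(z)\xi\le\gamma_0\|\xi\|^2\qquad\text{for all }\xi\in\R^3.
\end{equation}
Hence $\|e(t)\|\le\|e(0)\|\exp(\gamma_0t)$. Between consecutive events of node $i$, the ratio $\|e_i\|/\rho_i$ must climb from $1-d_i$ to $1$, and its speed is bounded on bounded time intervals. So controlled solutions exist for all $t\ge0$ and have no Zeno behavior. The problem is to decide from the functions $\cN_i$ whether they synchronize.

\section{Synchronization Criteria}\label{Sec3}

The first result concerns the network without control.

\begin{theorem}\label{th:rigid}
Let Assumption~\ref{A1} hold, and let $x$ be a solution of \eqref{network} that is bounded on $\R$. If one node of $x$ solves the isolated equation \eqref{node}, then $x$ is synchronous or constant.
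\end{theorem}

We use two classical facts about a holomorphic vector field near a zero \cite[Sections 5 and 7]{IY}.
\begin{itemize}
\item \emph{Hadamard--Perron.} Suppose that no eigenvalue lies on the imaginary axis. The orbits that stay near the zero for all negative (positive) real times converge to it and form a complex submanifold, the unstable (stable) manifold. It is tangent to the corresponding spectral subspace.
\item \emph{Poincar\'e--Dulac.} If all eigenvalues $\lambda_\nu$ are positive, there are holomorphic coordinates in which $y_\nu'=\lambda_\nu y_\nu+R_\nu(y_1,\dots,y_{\nu-1})$. When each $y_\mu$ is given weight $\lambda_\mu$, the function $R_\nu$ is a homogeneous polynomial of weight $\lambda_\nu$.
\end{itemize}

\begin{proof}
Let node $1$ solve \eqref{node}, and suppose that $x$ is neither constant nor synchronous. We study limits of large complex solutions associated with $x$. Steps 1 and 2 show that some limit has a pole, and that every pole is a pole of node $1$. Steps 3 and 4 produce a limit in which node $1$ is an elliptic function. Step 5 derives a contradiction.

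\medskip\noindent\emph{Step 0: Limit solutions.}
Collect the coordinates into vectors $p,q,w\in\C^N$, with products taken componentwise. Put $S_\eps(p,q,w)=(\eps p,\eps^2q,\eps^2w)$. For complex $\eps\ne0$, the function $s\mapsto S_\eps x(t_0+\eps s)$ solves
\begin{equation}\label{scaled}
p'=aq+\eps B_1p,\qquad q'=-pw+\eps B_2q+\eps^2rp,\qquad w'=pq+\eps B_3w,
\end{equation}
where $B_1=-aI+c\gamma_1A$, $B_2=\kappa I+c\gamma_2A$ and $B_3=-bI+c\gamma_3A$. The matrices $B_1$ and $B_3$ are negative definite. For $\eps=1$, the vector $u=2aw-p^2$ satisfies
\begin{equation}\label{ueq}
\dot u=2aB_3w-2p\,(B_1p)=B_3u+B_3(p^2)-2p\,(B_1p).
\end{equation}

For $\eps=0$ the nodes decouple, and each solves
\begin{equation}\label{top}
X'=f_0(X),\qquad f_0(P,Q,W)=(aQ,-PW,PQ).
\end{equation}
Here $\phi=P^2/2-aW$ is constant. With $P=2\ii v$ we have $v''=2v^3+\phi v$, so
\[
v'^2=v^4+\phi v^2+E
\]
for a constant $E$. If $P$ is constant, so is $X$. Otherwise $v^2=\wp(s-s_0)-\phi/3$ for a possibly degenerate Weierstrass function $\wp$, and $\phi/3$ is a root of its cubic. This gives three facts.

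\begin{itemize}
\item[(F1)] $X$ is meromorphic on $\C$. At each point $s_0$,
\[
\lim_{\tau\to0}S_\tau X(s_0+\tau)=Y^\sigma:=(2\ii\sigma,\,-2\ii\sigma/a,\,-2\sigma^2/a),
\]
where the \emph{type} $\sigma$ is $0$ at a regular point and $\pm1$ at a pole. A nonconstant $X$ has a pole. It has exactly one if and only if $\phi=E=0$. Its poles form a translated lattice of rank two if and only if $E(\phi^2-4E)\neq0$, and we then call $X$ \emph{elliptic}.

\item[(F2)] An elliptic solution is determined by its poles and their types. Indeed, the difference of two such functions $P$ is entire, doubly periodic and odd about a pole, so it vanishes. Also, $P$ determines $Q$ and $W$.

\item[(F3)] Let $X$ be elliptic, with poles $s^1,s^2,s^3$ whose differences generate the lattice. If $H'=Df_0(X)H$ and $S_\tau H(s^\nu+\tau)$ is bounded as $\tau\downarrow0$ for $\nu=1,2,3$, then $H=0$.
\end{itemize}
To prove (F3), note that the three poles are holomorphic functions of the initial value. They determine $\wp(s-s^1)$, and hence $X$ up to finitely many choices that stay separated under small perturbations. So the map from initial values to $(s^1,s^2,s^3)$ is locally injective, and an injective holomorphic map between open subsets of $\C^3$ has an invertible differential. A nonzero variation $H$ therefore moves one of the poles. Its first component then has a double pole there, contrary to the assumed bound.

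Let $\cZ\subset\C^{3N}$ be the Zariski closure of $x(\R)$. Its ideal is prime because $x$ is analytic, and it is closed under differentiation along \eqref{network}. Thus $\cZ$ is irreducible and invariant under continuation of solutions in complex time. The identity $\sum_ma_{1m}x_m=0$ holds on $\cZ$, so node $1$ of every solution in $\cZ$ obeys the isolated equation. The nonsynchronous points of $\cZ$ form a nonempty Zariski open subset, and so they are dense in $\cZ$ in the usual topology \cite[Theorem 2.33]{M}.

Call a solution $X=(X_1,\dots,X_N)$ of \eqref{scaled} with $\eps=0$ a \emph{limit solution} if
\[
X(s_*)=\lim_{k\to\infty}S_{\eps_k}\xi^k\qquad\text{for some }s_*\in\C,\quad \xi^k\in\cZ,\quad 0\ne\eps_k\to0.
\]
Its \emph{approximants} are the solutions $x^k$ of \eqref{scaled} with $\eps=\eps_k$ and $x^k(s_*)=S_{\eps_k}\xi^k$. They converge to $X$ near any path from $s_*$ that avoids the poles of $X$. So any regular point can serve as $s_*$. The set $\cZ_\infty$ of values of limit solutions is closed and invariant under all $S_\lambda$, $\lambda\neq0$.

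\medskip\noindent\emph{Step 1: Some limit solution has a pole.}
Since $x$ is bounded, it extends to a bounded holomorphic function on a strip around $\R$. Let $h^*\le\infty$ be the supremum of the half-widths of such strips. For $h<h^*$, let $|\cdot|_h$ be the supremum norm on $|\im t|\le h$, and put $M(h)=|p|_h$.

Variation of constants in \eqref{ueq} along horizontal lines gives $|w|_h\le CM^2$. In particular $M(0)>0$, since otherwise $x=0$. By \eqref{scaled}, $|\ddot p|_h\le C(M^3+M+|\dot p|_h)$. Landau's inequality $|\dot p|_h^2\le4M|\ddot p|_h$ now gives
\begin{equation}\label{strip}
|\dot p|_h+|q|_h+|w|_h\le CM(h)^2,
\end{equation}
with $C$ independent of $h$. Therefore $M(h)\to\infty$ as $h\to h^*$. Otherwise $x$ would extend boundedly to a wider strip, or be constant by Liouville's theorem. Since $x$ is real on $\R$, the three lines theorem shows that $M(h)=\sup_{\im t=h}|p(t)|$ and that $\log M$ is convex.

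For large $k$, define $h_k$ by $M(h_k)=2^k$, and put $\ell_k=h_{k+1}-h_k$ and $\Lambda_k=2^k\ell_k$. Convexity makes $\ell_k$ nonincreasing, so $h_k\ge5\ell_k$ for large $k$. By \eqref{strip}, $\Lambda_k\ge1/C$. It follows that $\ell_{k-1}\le4\ell_k$ for infinitely many $k$. For these $k$, choose $t_k$ with $\im t_k=h_k$ and $|p(t_k)|\ge\frac34\,2^k$, and set
\[
(\hat p,\hat q,\hat w)(s)=(2^{-k}p,\;2^{-k}\ell_kq,\;4^{-k}w)(t_k+\ell_ks),\qquad -5<\im s<1.
\]
Then $\hat p$ and $\hat w$ are uniformly bounded, $|\hat p(0)|\ge3/4$, $|\hat p(-4\ii)|\le1/2$, and
\[
\hat p'=a\hat q+\ell_kB_1\hat p,\qquad
\hat q'=-\Lambda_k^2\hat p\hat w+\ell_kB_2\hat q+\ell_k^2r\hat p,\qquad
\hat w'=\hat p\hat q+\ell_kB_3\hat w.
\]
By Montel's theorem and the first equation, a subsequence converges locally uniformly to some $(P,Q,W)$ with $P$ nonconstant. We may assume that $\ell_k\to\ell\ge0$ and $\Lambda_k\to\Lambda\in(0,\infty]$.

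Suppose $\Lambda=\infty$. Then $PW=0$, so $W_j=0$ on the set $T=\{j:P_j\not\equiv0\}$. If $\ell>0$, the other components of $W$ are bounded on $\R$ and solve a linear system whose matrix is a principal submatrix of $\ell B_3$, so they vanish too. Thus $\ell B_3W=0$ in every case, and the third equation gives $Q_j=0$ on $T$. The components of $P$ in $T$ then solve a linear system whose matrix is a principal submatrix of $\ell B_1$. They are constant if $\ell=0$ and zero if $\ell>0$, a contradiction.

Hence $\Lambda<\infty$ and $\ell_k\to0$. Taking $\eps_k=\ell_k$ shows that $(\Lambda P,\Lambda Q,\Lambda^2W)$ is a nonconstant limit solution. It has a pole by (F1).

\medskip\noindent\emph{Step 2: In a limit solution, every pole of any node is a pole of node $1$.}
Suppose that at some point the types $\sigma_j$ satisfy $\sigma_1=0$, while $\Pi=\{j:\sigma_j\ne0\}$ is nonempty. By (F1), $(Y^{\sigma_j})_j\in\cZ_\infty$. So $X_j(s)=S_{1/s}Y^{\sigma_j}$ is a limit solution. Take approximants $x^k$ with $s_*=1$. They converge uniformly on the region $|\re\log s|\le1/2$, $0\le\im\log s\le2\pi$, which goes once around the origin.

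Set $\tilde x_j^k=0$ for $j\in\Pi$. Let the other $\tilde x_j^k$ solve their equations in \eqref{scaled}, with $\tilde x^k_j(1)=x^k_j(1)$. These initial values tend to zero. So for large $k$, $\tilde x^k$ is holomorphic on the whole disc $|s|\le2$ and tends to zero there. The same is true of $x_1^k$, because it solves the rescaled isolated equation.

On the region above, the differences $\delta_j=x_j^k-\tilde x_j^k$ are bounded, and for $j\notin\Pi$,
\[
\delta_j'=\bigl(Df_0(0)+o(1)\bigr)\delta_j+\eps_kc\Gamma\sum_{m\sim j}a_{jm}\delta_m,\qquad\delta_j(1)=0.
\]
Let $n_j$ be the graph distance from $j$ to $\Pi$. Gronwall's inequality gives $\sup|\delta_j|\le C|\eps_k|\max_{m\sim j}\sup|\delta_m|$ for $j\notin\Pi$. Iterating, we get $\delta_j=O(|\eps_k|^{n_j})$. By induction on $n_j$, the functions $\eps_k^{-n_j}\delta_j$ converge uniformly. The third row of $Df_0(0)$ is zero, so the third components $G_j$ of the limits satisfy
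\[
G_j=-\frac{2}{as^2}\quad(j\in\Pi),\qquad
G_j'=c\gamma_3\sum_{m:\,n_m=n_j-1}a_{jm}G_m\quad(j\notin\Pi).
\]
The first expression does not depend on the sign of $\sigma_j$, and the edge weights are positive. Hence the $n_1$th derivative of $G_1$ is a nonzero multiple of $s^{-2}$.

On the other hand, $\eps_k^{-n_1}\delta_1$ is holomorphic on the disc and converges uniformly on the unit circle. By the maximum principle, $G_1$ extends holomorphically to $s=0$. This is a contradiction.

\medskip\noindent\emph{Step 3: The nodes of an approximant become singular together.}
For a solution of \eqref{scaled} and a point $s_0$, put $Y_j=S_\tau x_j(s_0+\tau)$ and $t=\eps\tau=\exp L$. Then
\begin{equation}\label{log}
\frac{dY_j}{dL}=F(Y_j)+t\,\mathcal B_j(t)Y,\qquad \frac{dt}{dL}=t,\qquad F(Y)=\diag(1,2,2)Y+f_0(Y),
\end{equation}
where $t\,\mathcal B_j(t)Y$ denotes the $\eps$-dependent terms of \eqref{scaled} with $\eps$ replaced by $t$. Each $Y^\sigma$ is a zero of $F$. The eigenvalues of $DF$ are $1,2,2$ at $Y^0$, and $-1,2,4$ at $Y^{\pm1}$. The stable manifold of $Y^0$ is a point. That of $Y^{\pm1}$ is a curve, which consists of the shifted poles $S_{\tau/(\tau-\varsigma)}Y^{\pm1}$.

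Fix a small $\eta>0$. Let $X$ be a limit solution with a pole $s_0$ and types $\sigma_j$ there, so that $\sigma_1\ne0$. Choose $\tau_0>0$ so small that $S_\tau X_j(s_0+\tau)$ is within $\eta/2$ of $Y^{\sigma_j}$ for $0<\tau\le\tau_0$. Continue the approximants to $s_0+\tau_0$ along any path avoiding the poles. We claim that, for $\tau_0$ small enough, there are $s_k\to s_0$ such that for large $k$,
\begin{equation}\label{stay}
|S_\tau x_j^k(s_k+\tau)-Y^{\sigma_j}|<\eta\qquad\text{for all }j\text{ and }0<\tau\le\tau_0.
\end{equation}

For the isolated node, the unstable manifold of $(Y^{\sigma_1},0)$ in \eqref{log} is a hypersurface $\chi(Y_1,t)=0$. The function $s\mapsto\chi(S_{\tau_0}X_1(s+\tau_0),0)$ vanishes at $s_0$. This zero is isolated, since every zero is a pole of $X_1$. By Hurwitz's theorem, $\chi(S_{\tau_0}x_1^k(s+\tau_0),\eps_k\tau_0)$ has a zero $s_k\to s_0$. For small $\tau_0$ this proves \eqref{stay} for $j=1$.

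Suppose that for infinitely many $k$ another node reaches distance $\eta$ as $\tau$ decreases, first at $\tau=\tau_k$. Convergence to $X$ forces $\tau_k\to0$. A subsequence of $S_{\tau_k}x^k(s_k+\tau_k)$ converges to a point of $\cZ_\infty$. The forward $F$-orbit of its $j$th node stays within $\eta$ of $Y^{\sigma_j}$, so that node lies on the stable manifold. For node $1$ the backward orbit stays there too, so node $1$ equals $Y^{\sigma_1}$. Some other node is at distance $\eta$ from its zero, so it is a shifted pole with $\varsigma\neq0$. In the corresponding limit solution, this node has a pole at $\varsigma$, while node $1$ has its only pole at $0$. This contradicts Step 2 and proves \eqref{stay}.

\medskip\noindent\emph{Step 4: There is a limit solution with $X_1$ elliptic.}
By Steps 1 and 3, $\cZ$ contains a solution $\check x(t)$ such that $(S_t\check x(t),t)$ lies on the unstable manifold of a zero $((Y^{\sigma_j})_j,0)$ of \eqref{log}, with $\sigma_1\ne0$. Here time has been translated so that the singularity is at $t=0$. Again put $\Pi=\{j:\sigma_j\ne0\}$. We obtain the required limit by winding around this singularity.

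Take Poincar\'e--Dulac coordinates on the unstable manifold. Their weights are $1$, $2$ and $4$. Every orbit has the form $y_\nu=\exp(\lambda_\nu L)\pi_\nu(L)$, with polynomials satisfying $\pi_\nu'=R_\nu(\pi)$. The function $t$ is a multiple of $\exp L$ on every orbit, so it is a linear form in the coordinates of weight one. Orbits in the hyperplane $t=0$ are $2\pi\ii$-periodic in $L$ by (F1), so their polynomials $\pi_\nu$ are constant. Hence each $R_\nu$ is divisible by $t$.

For the orbit of $\check x$, it follows that $\pi_\nu'$ is a polynomial of weight $\lambda_\nu-1$ in $\pi$. By induction on the weight,
\begin{equation}\label{degree}
\deg\pi_\nu\le\theta\lambda_\nu
\end{equation}
with $\theta=1$. If the $\pi_\nu$ of weight one are constant, then those of weights two and four have degrees at most one and two, and \eqref{degree} holds with $\theta=1/2$. This is always the case for an isolated node, where $t$ is the only coordinate of weight one.

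Whenever \eqref{degree} holds, we have an expansion
\[
S_t\check x(t)=\sum_{n\ge0}t^nY^{(n)}(L),\qquad t=\exp L,\qquad\deg Y^{(n)}\le\theta n.
\]
It converges on the connected set of $L$ where $|t|(1+|L|)^\theta$ is small, and it continues $\check x$ within $\cZ$. Put $\eps_k=(2\pi\ii k)^{-\theta}$ and $L=\log\eps_k+\log s+2\pi\ii k$, so that $t=\eps_ks$. For small $s\ne0$, each $y_\nu$ tends to $s^{\lambda_\nu}[L^{\theta\lambda_\nu}]\pi_\nu$ as $k\to\infty$. Therefore
\begin{equation}\label{resum}
X(s)=S_{1/s}\sum_{n\ge0}s^n\,[L^{\theta n}]Y^{(n)}
\end{equation}
is a limit solution.

We first use $\theta=1$. The expansion of node $1$ has degrees at most $n/2$, so $X_1=S_{1/s}Y^{\sigma_1}$. By Step 2, each $X_j$ with $j\in\Pi$ has only one pole, and so $2aW_j-P_j^2=0$ by (F1). By \eqref{resum}, this says that the coefficient of $t^0L^2$ in $u_j$ vanishes for $j\in\Pi$.

We now compute that coefficient. For $j\in\Pi$, the polynomial $Y_j^{(1)}$ is constant, since $1$ is not an eigenvalue of $DF(Y^{\pm1})$. For $m\notin\Pi$, put $\omega_m=2\ii c\sum_ja_{mj}\sigma_j$. The network equations show that the coefficient of $t^{-1}$ in $w_m$ is constant, that of $t^{-1}$ in $q_m$ is $\gamma_2\omega_m/a$, and that of $t^0$ in $p_m$ is $(\gamma_1+\gamma_2)\omega_mL$ plus a constant. Comparing the terms $L/t$ in \eqref{ueq} gives
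\[
0=-\gamma_1(\gamma_1+\gamma_2)\sum_{m\notin\Pi}2\ii c\,\sigma_ja_{jm}\,\omega_m\qquad(j\in\Pi).
\]
Summing over $j$ and using the symmetry of $A$, we get $\sum_{m\notin\Pi}\omega_m^2=0$. Each $\omega_m$ lies in $\ii\R$, so they all vanish. Thus $Y^{(1)}$ is constant. The $\pi_\nu$ of weight one are affine functions of $Y^{(1)}$, so they are constant too, and we may take $\theta=1/2$.

It remains to identify node $1$ in \eqref{resum} for $\theta=1/2$. Put $p_1=2\ii\sigma_1v$ and $\varphi=a(r+\kappa)-u_1/2$. The isolated equation becomes
\[
\ddot v+(a-\kappa)\dot v=2v^3+\varphi v,\qquad
\dot\varphi=-b\varphi+ab(r+\kappa)+2g_1v^2.
\]
Substitute $v=t^{-1}+\sum_{n\ge0}v_n(L)t^n$ and $\varphi=\sum_{n\ge-1}\varphi_n(L)t^n$, and set $\psi=g_1g_2/9$. The orders $t^{-2}$ and $t^{-1}$ give
\[
\varphi_{-1}=-2g_1,\qquad v_0=\frac{g_2-3b}{6},\qquad\varphi_0'=6\psi,\qquad
6v_1+\varphi_0=2g_1v_0-6v_0^2-\psi.
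\]
Write $\equiv$ for equality up to a term independent of $L$. Then $\varphi_0\equiv6\psi L$ and $v_1\equiv-\psi L$. The orders $t^0$ and $t^1$ give, in turn,
\begin{align*}
\varphi_1&\equiv-b\varphi_0+4g_1v_1\equiv-(6b+4g_1)\psi L,\\
4v_2&\equiv(a-\kappa+2g_1-12v_0)v_1-v_0\varphi_0-\varphi_1\equiv2g_2\psi L,\\
2\varphi_2&\equiv-b\varphi_1+4g_1(v_2+v_0v_1)\equiv2(3b^2+2bg_1+g_1g_2-2g_1v_0)\psi L,\\
5v_3'+v_3''&\equiv\bigl(12v_0-2(a-\kappa)-2g_1\bigr)v_2+(2g_1v_0-\psi)v_1+v_0\varphi_1+\varphi_2
\equiv(7\psi-g_3g_4)\psi L.
\end{align*}
So the limit \eqref{resum} has $\phi=6\psi$ and
\[
v(s)=s^{-1}-\psi s+\tfrac1{10}\psi(7\psi-g_3g_4)s^3+\cdots.
\]
The constant term of $v'^2-v^4-\phi v^2$, together with the identity $g_1g_2-g_3g_4=2g_5g_6$, gives
\[
E=\psi g_3g_4,\qquad\phi^2-4E=8\psi g_5g_6.
\]
Both are nonzero by Assumption~\ref{A1}, so $X_1$ is elliptic.

\medskip\noindent\emph{Step 5: The contradiction.}
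Take $X$ from Step 4. By density, choose approximants $x^k$ that are not synchronous. Put $\delta_j=x_j^k-x_1^k$ and $\Sigma=\{j:X_j=X_1\}$. Since $f_0$ is quadratic and node $1$ obeys the isolated equation,
\begin{equation}\label{diff}
\delta_j'=\Bigl(Df_0\bigl(\tfrac12(x_j^k+x_1^k)\bigr)+O(\eps_k)\Bigr)\delta_j+\eps_kc\Gamma\sum_{m\sim j}a_{jm}\delta_m.
\end{equation}

Choose poles $s^1,s^2,s^3$ of $X_1$ as in (F3), and let $s^\nu_k\to s^\nu$ be given by Step 3. Let $\|\delta_j\|_*$ be the larger of two quantities. The first is the supremum of $|\delta_j|$ over a small disc around $s_*$ and the three paths from $s_*$ to the points $s_k^\nu+\tau_0$. The second is the supremum of $|S_\tau\delta_j(s_k^\nu+\tau)|$ over $0<\tau\le\tau_0$ and $\nu=1,2,3$. By \eqref{stay}, these norms are bounded uniformly in $k$. We claim that, for large $k$,
\begin{equation}\label{threepole}
\|\delta_j\|_*\le C|\eps_k|\max_{m\sim j}\|\delta_m\|_*\qquad(j\in\Sigma).
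\end{equation}

If not, then along a subsequence $H^k=\delta_j/\|\delta_j\|_*$ solves \eqref{diff} with a forcing term that tends to zero. On each of the three final segments, $\widehat H=S_\tau H^k$ is a bounded solution of
\[
d\widehat H/dL=\bigl(DF(Y^{\pm1})+O(\eta)+o(1)\bigr)\widehat H+o(1)
\]
on a half-line. If a matrix $K$ has no eigenvalue on the imaginary axis, every bounded solution of $y'=Ky+g$ on a half-line with endpoint $L_0$ satisfies $\sup|y|\le C(|y(L_0)|+\sup|g|)$. With $\eta$ fixed small enough, we obtain $\sup|\widehat H|\le C|\widehat H|_{\tau=\tau_0}+o(1)$. Gronwall's inequality on the disc and the paths then gives $1\le C|H^k(s_*)|+o(1)$. So a subsequence of $H^k$ converges to a nonzero solution of $H'=Df_0(X_1)H$ with $|S_\tau H(s^\nu+\tau)|\le1$ for $\nu=1,2,3$. This contradicts (F3) and proves \eqref{threepole}.

If $\Sigma$ contains every node, \eqref{threepole} forces all $\delta_j$ to vanish for large $k$, contrary to the choice of $x^k$.

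Otherwise, let $n_j$ be the graph distance from $j$ to the complement of $\Sigma$. Iterating \eqref{threepole} gives $\|\delta_j\|_*=O(|\eps_k|^{n_j})$. Along a subsequence, $\eps_k^{-n_j}\delta_j\to H_j$ near $s_*$. Let $\mathcal L=(c\Gamma)^{-1}(d/ds-Df_0(X_1))$. By \eqref{diff},
\[
H_j=X_j-X_1\quad(j\notin\Sigma),\qquad
\mathcal LH_j=\sum_{m:\,n_m=n_j-1}a_{jm}H_m\quad(j\in\Sigma).
\]
Since $H_1=0$, applying $\mathcal L$ to it $n_1$ times gives
\[
\sum_{m\notin\Sigma}\mu_m(X_m-X_1)=0,
\]
where the $\mu_m$ are nonnegative and not all zero. This identity extends meromorphically to $\C$. At every pole of $X_1$, the type $\sigma_1=\pm1$ is therefore a weighted average of types $\sigma_m\in\{-1,0,1\}$. Hence $\sigma_m=\sigma_1$ whenever $\mu_m>0$. By Step 2, such an $X_m$ has no other poles. So $X_m=X_1$ by (F2), which contradicts $m\notin\Sigma$.
\end{proof}

We now return to the controlled network.

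\begin{theorem}\label{th:count}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every $c>0$ and every choice of pinned nodes, a bounded solution of \eqref{network} with the impulses \eqref{jump} synchronizes if and only if
\begin{equation}\label{criterion}
\lim_{t\to\infty}\cN_i(t)\exp(-\beta_it/2)=0,\qquad i=1,\dots,l.
\end{equation}
All controlled solutions are bounded if $\kappa<c\gamma_2\bar\lambda$, and in particular if $\kappa\le0$.
\end{theorem}

\begin{proof}
An event of node $i$ at time $t$ is a jump of size $d_i\rho_i(t)$, and it lowers $\|e_i\|$ by that amount. Let $J_i(t)$ be the total size of these jumps in $[t,t+1]$.

Suppose that the solution synchronizes. Between events, $\|e_i\|$ grows at a rate of at most $C\|e\|$. So $J_i(t)\le\rho_i(t)+C\sup_{[t,t+1]}\|e\|\to0$. Consequently
\[
d_i\rho_i(t)\cN_i(t)\le\sum_{0\le n\le t}\exp\bigl(-\beta_i(t-n-1)/2\bigr)J_i(n)\to0,
\]
which is \eqref{criterion}.

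Conversely, suppose that \eqref{criterion} holds. Then $J_i(t)\le d_i\rho_i(t)\cN_i(t+1)\to0$. Let $\Omega$ be the set of limit points of $x(t)$. It is compact, and it is connected because the jumps tend to zero. For any $t_k\to\infty$, the functions $x(t_k+\cdot)$ are uniformly Lipschitz apart from jumps, whose total size on each bounded interval tends to zero. A subsequence therefore converges locally uniformly to a solution of the uncontrolled network that is bounded on $\R$. Its first node solves \eqref{node}, because $x_1-z\to0$. Theorem~\ref{th:rigid} gives
\[
\Omega\subset\mathcal D\cup\mathcal E,
\]
where $\mathcal D$ is the set of synchronous states and $\mathcal E$ is the set of nonsynchronous equilibria of \eqref{network} with $f(x_1)=0$. It suffices to prove $\Omega\subset\mathcal D$. In case (i) of Assumption~\ref{A2}, $\Omega$ does not meet $\mathcal E$, and we are done.

Consider case (ii). Since $\gamma_1=\gamma_3$, equation \eqref{ueq} at an equilibrium reads
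\[
bu_j=(2a-b)p_j^2+c\gamma_1\sum_{m\sim j}a_{jm}\bigl(u_m-u_j+(p_m-p_j)^2\bigr).
\]
At a node where $u$ is smallest the right side is nonnegative, so $u\ge0$. If $u_j=p_j=0$, the same identity forces $u_m=p_m=0$ for all $m\sim j$. Thus $x_1=0$ implies $p=w=0$, and then $q=0$. So every point of $\mathcal E$ has as its first node one of the at most two nonzero equilibria $z^*=(p_*,p_*,r+\kappa)$ of \eqref{node}. For $\mu\ge0$,
\[
\det\bigl(\mu\Gamma-Df(z^*)\bigr)=\mu(b+\mu\gamma_3)(a\gamma_2-\kappa\gamma_1+\mu\gamma_1\gamma_2)+p_*^2(2a+\mu\gamma_1)>0.
\]
Diagonalizing $A$ shows that $(z^*,\dots,z^*)$ is a nondegenerate, hence isolated, equilibrium of \eqref{network}. Therefore $\mathcal E$ and $\mathcal D$ are disjoint closed sets, and $\Omega$ lies in one of them. If $\Omega\subset\mathcal E$, then $z(t)$ converges to a nonzero equilibrium, which is excluded. Hence $\Omega\subset\mathcal D$.

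Finally, let $\xi^\circ=(0,0,a+r)$. For $\xi=(p,q,w)$ we have
\[
(\xi-\xi^\circ)^\top f(\xi)=-ap^2+\kappa q^2-bw(w-a-r).
\]
The pinned nodes are bounded, so $V=\frac12\sum_{j>l}\|x_j-\xi^\circ\|^2$ satisfies
\[
\dot V\le-\sum_{j>l}\bigl(ap_j^2+(c\gamma_2\bar\lambda-\kappa)q_j^2+bw_j^2\bigr)+C(1+\sqrt V).
\]
Thus $V$ is bounded when $\kappa<c\gamma_2\bar\lambda$.
\end{proof}

\begin{corollary}\label{cor}
Under Assumptions~\ref{A1} and~\ref{A2}, a bounded controlled solution synchronizes if the inter-event times of each pinned node have a positive lower bound.
\end{corollary}

\begin{remark}
The corollary follows from $\cN_i(t)=O(t)$. In \cite{ASZ}, convergence and a minimum inter-event time are both deduced from a spectral condition. Here the second property implies the first, and criterion \eqref{criterion} involves neither $A$ nor $c$. With $l=1$, a failure of synchronization anywhere in a bounded solution forces $\limsup_{t\to\infty}\cN_1(t)\exp(-\beta_1t/2)>0$ at the single pinned node.
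\end{remark}

Corollary~\ref{cor} suggests raising the coupling strength whenever events come too close together. Let $T_{\min}(t)$ be the shortest gap between consecutive events of the same pinned node in $[0,t]$, with $T_{\min}(t)=\infty$ if there is none yet. Replace $c$ by
\begin{equation}\label{law}
c(t)=c_0+\zeta\bigl\lfloor T_{\min}(t)^{-1/2}\bigr\rfloor,
\end{equation}
where $c_0>0$ and $\zeta>0$ are arbitrary.

\begin{theorem}\label{th:adapt}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\beta_1=\dots=\beta_l=\beta$. Under the law \eqref{law}, every solution exists for all $t\ge0$, its inter-event times at each pinned node have a positive lower bound, and $c(t)$ changes only finitely often. If the solution is bounded, it synchronizes. If $\kappa<c_0\gamma_2\bar\lambda$, and in particular if $\kappa\le0$, every solution synchronizes.
\end{theorem}

\begin{proof}
We first show that the nondecreasing function $c(t)$ is bounded on the maximal interval of existence. Put $\lambda=\bar\lambda\min(\gamma_1,\gamma_2,\gamma_3)$. We may assume that $c(t_1)\ge(2\gamma_0+\beta)/\lambda$ at some time $t_1$. Let $y(t)=\exp(\beta t/2)\,(\sum_{j>l}\|e_j\|^2)^{1/2}$. By \eqref{onesided} and the bounds $\|e_i\|\le\rho_i$, for almost all $t\ge t_1$,
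\[
\dot y\le\bigl(\gamma_0+\beta/2-c(t)\lambda\bigr)y+Cc(t)\le c(t)\,(C-\lambda y/2).
\]
Hence $y$ is bounded, and $\|e(t)\|\le C\exp(-\beta t/2)$ on the whole interval of existence.

By \eqref{onesided} again, $\|e_i\|/\rho_i$ grows between events at a rate of at most $C(1+c(t))$. It must grow by $d_i$ between consecutive events, so $T_{\min}(t)^{-1}\le C(1+c(t))$. Now \eqref{law} gives $c(t)\le c_0+C\sqrt{1+c(t)}$, and $c(t)$ is bounded.

By \eqref{law}, it follows that $T_{\min}$ has a positive lower bound and that $c(t)$ takes finitely many values. The bound $\|e(t)\|\le\|e(0)\|\exp(\gamma_0t)$ still holds, so the solution exists for all $t\ge0$. After the last change of $c$, Corollary~\ref{cor} and the last statement of Theorem~\ref{th:count} apply.
\end{proof}

\begin{remark}
The law \eqref{law} uses only the event times of the pinned nodes. It needs no state of an unpinned node, no parameter of $f$, and no information about the graph. As in \cite{CLL,YCL,Z}, the coupling strength is common to all edges, but here it has to be updated only finitely many times. The final strength and the minimum inter-event time depend on the solution.
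\end{remark}

\section{An Example}\label{Sec4}

Table~\ref{table} verifies Assumption~\ref{A1} for the three standard systems. Each also satisfies the parameter conditions in Assumption~\ref{A2}(ii) when $\Gamma=I$ or $\Gamma=\diag(1,2,1)$. Any bounded reference that does not converge to a nonzero equilibrium is then admissible.

\begin{table}[!ht]
\caption{Parameters of the standard systems}
\label{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
System & $(a,b,r,\kappa)$ & $(g_1,\dots,g_6)$\\ \hline
Lorenz & $(10,\,8/3,\,28,\,-1)$ & $(52,95,25,166,5,79)/3$\\
Chen & $(35,\,3,\,-7,\,28)$ & $(67,136,4,263,31,130)$\\
L\"u & $(36,\,3,\,0,\,20)$ & $(69,131,13,253,23,125)$\\ \hline
\end{tabular}
\end{table}

The eight-node Chen network of \cite{Z} has $c=8$ and $\Gamma=\diag(1,2,1)$. The pinning sets $\{1,5\}$ and $\{1,4,5\}$ fail the sufficient condition of that paper, whose Table~I gives $\bar\lambda=1.7849$ and $\bar\lambda=2.4465$ for them. In both cases $c\gamma_2\bar\lambda>28$. So for an admissible reference all solutions are bounded, and \eqref{criterion} decides which of them synchronize.

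A smaller network shows the role of the nonlinearity. Take Lorenz nodes on the path $2$--$1$--$3$ with unit weights, $\Gamma=I$, $c=10$ and $z=0$, and pin node $1$. The matrix $Df(0)-10I$ has a positive eigenvalue. The linearized network therefore has a growing solution with $e_1=0$ and $e_2=-e_3$, which triggers no event at all.

In the nonlinear network, the leaf equation $\dot\xi=f(\xi)-10\xi$ has the equilibria $(\pm\sqrt{38},\pm2\sqrt{38},6)$. They are exponentially stable, with characteristic polynomial $\lambda^3+\frac{131}3\lambda^2+\frac{1292}3\lambda+1520$. If the leaves start at these two points and $\alpha_1$ is small, they converge to them. The coupling input of node $1$ then tends to $(0,0,120)$. Its first two components cancel as in the linearization, but the third does not, and by Theorem~\ref{th:count} the event count violates \eqref{criterion}.

Some hypothesis on the node dynamics is necessary. Append to each node a coordinate with $\dot y=11y-y^3$, coupled in the same way, with reference value $0$. Let the Lorenz coordinates of all three nodes follow any reference, and let $(y_1,y_2,y_3)=(0,1,-1)$. This is a bounded solution that has no events and does not synchronize.

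\section{Conclusions}\label{Sec5}

For Lorenz, Chen and L\"u nodes with positive diagonal coupling on any connected undirected graph, no node of a nonconstant, nonsynchronous solution bounded on $\R$ can move as if it were isolated. For bounded controlled solutions and references satisfying Assumption~\ref{A2}, the event counts of the pinned nodes therefore decide synchronization, and their event times suffice to tune the coupling. The criterion is asymptotic, and no convergence rate has been proved. For Chen and L\"u nodes with $c\gamma_2\bar\lambda\le\kappa$, boundedness remains a hypothesis. Directed graphs, the six excluded parameter hyperplanes, and other node dynamics are left for future work.

\end{document}
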